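\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}

\newcommand{\Nat}{\mathbb N}
\newcommand{\U}{\ensuremath{\mathsf U}}
\newcommand{\logic}{\ensuremath{\mathrm{MSO}{+}\mathsf U^{\mu}}}
\newcommand{\ufin}{\ensuremath{\mathrm{MSO}{+}\mathsf{U^{fin}}}}
\newcommand{\utup}{\ensuremath{\mathrm{WMSO}{+}\mathsf{U_{tup}}}}
\newcommand{\Aa}{\mathcal A}
\newcommand{\Bb}{\mathcal B}
\newcommand{\oo}{\mathsf o}
\newcommand{\Good}{\mathit{Good}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\crt}{\mathrm{cr}}
\newcommand{\Pop}{\mathrm{Pop}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\Enter}{\mathit{Enter}}
\newcommand{\nod}[1]{\langle #1\rangle}

\title{Recursion Schemes, Fixed Points, and the \U\ Quantifier}
\author{Claude}
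\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that model checking of trees generated by higher-order recursion schemes, safe or not, is decidable for a logic that combines MSO, the unbounding quantifier \U\ on tuples, and parameter-free monadic fixed points. The recursion of a fixed point may pass through both \U\ and its negation, and least and greatest fixed points may alternate freely. Any other variable for an infinite set may be free under \U\ only if it is bound by a block of existential quantifiers that has no such free variables, and in which this \U\ occurs positively.

Over arbitrary trees, the fixed points add expressive power. The polarity restriction cannot be dropped: for schemes of order $6$ it is undecidable whether the generated tree has an infinite branch whose blocks of a given letter are bounded.
\end{abstract}

\maketitle

\section{Introduction}

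A \emph{higher-order recursion scheme} (a \emph{scheme} for short) is a simply typed recursive program that produces an infinite tree. Ong~\cite{Ong06} showed that such trees have decidable MSO theories. Since MSO cannot say that a quantity is unbounded, Bojańczyk~\cite{Boj04} proposed the quantifier \U, where $\U F.\varphi$ states that the finite sets $F$ satisfying $\varphi$ have unbounded size. Unrestricted use of \U\ is undecidable already on $(\Nat,<)$~\cite{BPT16}, so one has to limit its interaction with infinite sets.

Parys proved that schemes can be model checked against weak MSO with \U~\cite{Par18}, and then against the logic \ufin~\cite{Par20}. The latter has quantifiers over infinite sets, but no variable for an infinite set may be free under \U. Badyl and Parys~\cite{BP24} obtained decidability for \utup, a weak logic in which \U\ binds several sets that have to be large simultaneously. These algorithms evaluate the \U\ quantifiers one after another, each time writing the result into the tree. Hence they do not apply when a set is defined by a recursion that passes through \U.

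Here is an example of such a set. Let an MSO formula $\mathit{move}(x,F,y)$ say that one can move from $x$ to $y$ along the finite path $F$. Two players move alternately. Before each move the opponent names a number, and the path used has to be at least that long. A player who cannot move loses. The nodes from which the player to move can force a win form the least fixed point
\begin{equation}\label{eq:win}
\mu(R,x).\ \U F.\exists y.\bigl(\mathit{move}(x,F,y)\land\neg\,\U F'.\exists z.(\mathit{move}(y,F',z)\land z\notin R)\bigr).
\end{equation}
The set $R$ may be infinite, and it is free under a positive and under a negative occurrence of \U.

We consider a logic \logic\ in which such definitions are allowed. It extends \ufin\ by \U\ on tuples and by monadic fixed points whose only parameters are other fixed-point variables. It also permits existential quantification over infinite sets in front of positive occurrences of \U, under the conditions given in Section~\ref{sec:prelim}. Our main result is the following.

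\begin{thm}\label{thm:main}
Given a scheme and an \logic\ sentence, one can decide whether the sentence holds in the tree generated by the scheme.
\end{thm}

The fragment of \logic\ without fixed points already contains \ufin\ and \utup. The fixed points cannot be eliminated.

\begin{thm}\label{thm:strict}
Some \logic\ sentence is not equivalent, over all trees of maximal arity $2$, to any \logic\ sentence without fixed points.
\end{thm}

In contrast to a fixed-point variable, an existentially quantified set cannot be allowed under a negated \U, even if the set is a branch. Call a branch \emph{bounded} if there is a common bound on the number of $a$-labeled nodes in its segments that have no $b$-labeled node.

\begin{thm}\label{thm:undec}
It is undecidable whether the tree generated by a given scheme of order at most $6$ has a bounded infinite branch.
\end{thm}

In particular, schemes cannot be model checked against weak MSO with \U\ and path quantifiers, although satisfiability of that logic is decidable~\cite{Boj14}. Theorem~\ref{thm:undec} needs unsafe schemes. Barozzini, Clemente, Colcombet, and Parys~\cite{BCCP20} showed that safe schemes can be model checked against alternating B-automata, which express this property. Their result is not covered by Theorem~\ref{thm:main}.

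To prove Theorem~\ref{thm:main}, we translate a sentence into a parity game in which, in every round, one player names a number and the other presents a finite witness of at least that size. Games in which numbers are named were studied by Colcombet and Göller~\cite{CG16} on pushdown graphs, and by Kołodziejski and Klin~\cite{KK22} for their countdown $\mu$-calculus. We then show that the size of a witness can be certified by a counter that follows the lexical structure of the scheme, instead of its flow of control. Here we select a heavy path once for every order. This idea comes from work on the diagonal problem~\cite{HKO16,CPSW16,Par17} and the related order reduction of Asada and Kobayashi~\cite{AK16}. We need a version that leaves the witness itself unchanged, and we prove it directly. Finally, using the transfer theorem of Salvati and Walukiewicz~\cite{SW13}, we show that this counter may always start from one computable constant. What remains is an ordinary parity game generated by a scheme.

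Section~\ref{sec:prelim} contains definitions. In Section~\ref{sec:calculus} we translate the logic to a modal calculus, and in Section~\ref{sec:main} we prove Theorem~\ref{thm:main}. Theorems~\ref{thm:strict} and~\ref{thm:undec} are proved in Section~\ref{sec:limits}.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Schemes and trees}
\emph{Sorts} are built from a ground sort $\oo$ using $\to$. The \emph{order} of $\oo$ is $0$, and the order of $\alpha_1\to\dots\to\alpha_k\to\oo$, for $k\ge1$, is one more than the largest order of an $\alpha_i$. A \emph{node constructor} is a letter $a$ with an arity $k$. It is a constant of sort $\oo^k\to\oo$, and we write its applications as $a\nod{t_1,\dots,t_k}$.

A \emph{scheme} has finitely many sorted nonterminals, including a starting one of sort $\oo$. Every nonterminal $N$ has one rule $N\,x_1\dots x_k\to t$, where $t$ is a finite lambda-term of sort $\oo$ over nonterminals, constructors, and the \emph{parameters} $x_i$. Lambda-binders in $t$ can be removed by adding nonterminals. The order of a scheme is the largest order of its nonterminals. Unfolding the rules gives an infinite lambda-term, whose Böhm tree is the tree \emph{generated} by the scheme. A subterm that never produces a constructor gives a leaf with a special label; the scheme is \emph{convergent} if this never happens. Trees are ordered, have finitely many labels, and have bounded arity.

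\begin{fact}[\cite{Ong06}]\label{fact:ong}
It is decidable whether the tree generated by a given scheme satisfies a given MSO sentence.
\end{fact}

A \emph{transducer} is a deterministic top-down finite tree transducer. For every state and constructor it outputs a finite tree with at least one constructor, whose leaves may call the transducer, in specified states, on children of the current node.

\begin{fact}[{\cite[Facts 2.1 and 4.3]{Par20}}]\label{fact:closure}
Given a scheme generating a tree $T$, one can construct a convergent scheme generating $T$. Given also a transducer, one can construct a scheme generating the image of $T$.
\end{fact}

If we fix finite sets of constructors, variables, and sorts, then the syntax tree of a possibly infinite lambda-term is a tree over a finite alphabet.

\begin{fact}[transfer theorem~\cite{SW13}]\label{fact:transfer}
Given finite sets of constructors, variables, and sorts, and an MSO sentence $\varphi$, one can construct an MSO sentence $\widehat\varphi$ with the following property. Let $t$ be a closed, possibly infinite, lambda-term of sort $\oo$ that uses only these constructors and variables, and whose subterms have only these sorts. Then the Böhm tree of $t$ satisfies $\varphi$ if and only if the syntax tree of $t$ satisfies $\widehat\varphi$.
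\end{fact}

We also use the effective equivalence of MSO and nondeterministic parity tree automata, determinacy of parity games, and the game semantics of the modal $\mu$-calculus and of systems of fixed-point equations~\cite{Rab69,AN01}. In a parity game, Eve wins an infinite play if the largest priority seen infinitely often is even. A player who cannot move loses.

\subsection*{The logic}
There are four kinds of variables: first-order variables $x,y,\dots$, variables $F,Y,\dots$ for finite sets, \emph{unrestricted} variables $Z,\dots$ for arbitrary sets, and \emph{fixed-point} variables $R,\dots$, also for arbitrary sets. Quantifiers bind variables of the first three kinds, and bound variables are renamed apart. For variables $Y_1,\dots,Y_k$ for finite sets, $\U(Y_1,\dots,Y_k).\varphi$ holds if, for every $n$, some finite sets $Y_1,\dots,Y_k$, each of size at least $n$, satisfy $\varphi$. An occurrence is \emph{positive} if it is under an even number of negations.

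Formulae of \logic\ are defined inductively.
\begin{enumerate}
\item The atoms are $a(x)$, $x=y$, ``$y$ is the $i$-th child of $x$'', and $x\in X$ for a set variable $X$ of any kind. Formulae are closed under Boolean operations, $\exists$, and $\forall$.
\item Let $\varphi$ be a formula whose free variables, other than $x$, are fixed-point variables, and in which $R$ occurs only positively. Then $y\in\mu(R,x).\varphi$ is a formula. It says that $y$ is in the least fixed point of $R\mapsto\{x\mid\varphi\}$.
\item Let $\bar Z$ be a possibly empty tuple of unrestricted variables. Let $\psi$ be built from formulae using $\land$, $\lor$, $\exists$, $\forall$, and \U. Suppose that every unrestricted variable that is free in $\psi$, or in the argument of one of these applications of \U, belongs to $\bar Z$. Then $\exists\bar Z.\psi$ is a formula, called a \emph{block}.
\end{enumerate}
Greatest fixed points are obtained using negation. For empty $\bar Z$, Item~(3) allows us to apply \U\ to any formula without free unrestricted variables. Thus \ufin\ and \utup\ are contained in the fragment without fixed points, and~\eqref{eq:win} is a legal fixed point. With nonempty $\bar Z$ we can say that some branch is not bounded.

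\section{A fixed-point calculus with unbounding modalities}\label{sec:calculus}

In this section the alphabet and the maximal arity are fixed. A \emph{prefix} at a node $v$ is a finite set $D\ni v$ of descendants of $v$, divided into \emph{inner} and \emph{frontier} nodes, such that $D\setminus\{v\}$ is exactly the set of children of inner nodes.

The following is a variant of the \U-prefix automata of~\cite{Par20}. A \emph{prefix automaton} $\Aa$ has a finite set of states $S$, an initial state, transitions $(s,a,s_1,\dots,s_k)$, a set of final states, a finite set $C$ of \emph{counters}, and a set $S_c\subseteq S$ for every $c\in C$. A \emph{run} labels a prefix by states, following the transitions at inner nodes and using final states at frontier nodes. Its \emph{$c$-marks} are the nodes with a state in $S_c$. It \emph{respects} sets of nodes $(X_s)_{s\in S}$ if every node with state $s$ belongs to $X_s$. We let $\U_\Aa((X_s)_s)$ be the set of nodes $v$ such that, for every $n$, some run at $v$ from the initial state respects $(X_s)_s$ and has at least $n$ $c$-marks for each $c\in C$.

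Formulae of the \emph{calculus} denote sets of nodes:
\[
\alpha::=\mathsf{true}\mid R\mid\neg\alpha\mid\alpha\lor\alpha\mid{\uparrow_i}\alpha\mid\U_\Aa((\alpha_s)_s)\mid\mu R.\alpha\,.
\]
Here ${\uparrow_i}\alpha$ holds in the $i$-th children of nodes satisfying $\alpha$, and in $\mu R.\alpha$ the variable $R$ must occur only positively. Modalities $\U_\Aa$ without counters can test the label and the children of a node.

\begin{lem}\label{lem:translation}
For every \logic\ sentence one can construct a closed formula of the calculus that holds in the root of a tree if and only if the tree satisfies the sentence.
\end{lem}

The rest of the section proves this lemma. We use MSO formulae with additional set variables, called \emph{predicates}, which occur only positively. Such a formula is equivalent to a parity automaton in which every state has \emph{requirements}: predicates to which every node with this state must belong. Indeed, the automaton can guess subsets of the predicates. Free variables for nodes and finite sets are read as a part of the labels.

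An \emph{obligation automaton} $\Bb$ is such a parity automaton, with state set $Q$, together with a prefix automaton $\Aa$, a set $Q_s\subseteq Q$ for every state $s$ of $\Aa$, and a set $O(q)$ of obligations for every $q\in Q$. (Parity automata with unboundedness conditions appear in a different form in~\cite{Boj14}.) An \emph{obligation} is a pair $(s,I)$ with $s\in S$ and $I\subseteq C$. It \emph{holds} at a node $v$ of a run $\rho$ of $\Bb$ if, for every $n$, some run of $\Aa$ at $v$ from $s$ respects the sets $\rho^{-1}(Q_{s'})$ and has at least $n$ $c$-marks for each $c\in I$.

We require \emph{consistency}. Suppose that $\Bb$ has a transition from $q$ to $q_1,\dots,q_k$ at a letter $a$, and that $(s,I)\in O(q)$. Then $q\in Q_s$, and
\begin{itemize}
\item either $s$ is final and $I=\emptyset$,
\item or there are a transition $(s,a,s_1,\dots,s_k)$ of $\Aa$ and obligations $(s_i,I_i)\in O(q_i)$ with $I_1\cup\dots\cup I_k=I$.
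\end{itemize}
A run $\rho$ is \emph{good} if it satisfies the parity condition and the requirements, and at every node $v$ all obligations in $O(\rho(v))$ hold. Consistency gives \emph{locality}: given a prefix at the root, a run is good if and only if it meets the requirements at the inner nodes and its restrictions to the subtrees at the frontier nodes are good.

Let $\Good_q$ be the set of nodes $v$ such that $\Bb$ has a good run from $q$ on the subtree at $v$, when no node of this subtree carries a free variable.

\begin{lem}\label{lem:good}
One can construct a formula of the calculus, positive in the predicates, that defines $\Good_q$.
\end{lem}

\begin{proof}
Consider the following game. In a round starting from $(v,q)$, Adam names $n$. Eve chooses a prefix at $v$ in which $v$ is inner, and a run of $\Bb$ from $q$ on this prefix that meets the requirements. For every $(s,I)\in O(q)$ she also chooses a run of $\Aa$ at $v$, inside the prefix, that witnesses this obligation for the number $n$. Adam then picks a frontier node $w$, and the next round starts from $w$ and its state. The priority of the round is the largest priority on the path from $v$ to $w$.

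If a good run exists, Eve wins by following it. Conversely, fix a winning strategy of Eve, let Adam name $i$ in round $i$, and consider all his choices of frontier nodes. Her answers glue to a run $\rho$ on the whole subtree, which satisfies the requirements and the parity condition. Take a node $w$ and an obligation $(s,I)\in O(\rho(w))$. For all large $i$, the node $w$ is inner in the finite prefix built before round $i$. By consistency, $(s,I)$ unfolds to a partial run of $\Aa$ in that prefix, which leaves obligations at frontier nodes whose sets of counters cover $I$. Round $i$ completes it to a run with at least $i$ $c$-marks for each $c\in I$. Thus $\rho$ is good.

Eve's choices in one round are the runs of a prefix automaton $\mathcal C_q$. It has a counter for each triple $(s,I,c)$ with $(s,I)\in O(q)$ and $c\in I$, and it remembers the largest priority seen. Her winning region is therefore given by equations $R_{q,p}=\U_{\mathcal C_q}(\dots)$, one for every state $q$ and priority $p$. The arguments test the requirements, and at a frontier node with state $q'$ and remembered priority $p'$ they also test $R_{q',p'}$. We take greatest solutions for even $p$ and least ones for odd $p$, with larger $p$ outermost. Such a system can be written as a single formula.
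\end{proof}

\begin{lem}\label{lem:block}
Let $\exists\bar Z.\psi$ be a block in which $\psi$ is built from MSO formulae with predicates. One can construct an obligation automaton, using the same predicates, that has a good run from an initial state exactly when the block holds.
\end{lem}

\begin{proof}
We first remove the \U\ quantifiers, starting from the innermost ones. Consider $\U(Y_1,\dots,Y_k).\chi$, where $\chi$ is an MSO formula with predicates. Let $\bar F$ list its free variables for nodes and finite sets, other than $\bar Y$. Take a parity automaton for $\chi$, treating the sets $\bar Z$ and their complements as further requirements.

For a state $q$ and $I\subseteq\{1,\dots,k\}$, let $V_{q,I}$ be the set of nodes $v$ with the following property: for every $n$ there is an accepting run from $q$ on the subtree at $v$, with $\bar F$ absent, $\bar Y$ finite, and $|Y_i|\ge n$ for $i\in I$. This set has the form $\U_\Aa((D_s)_s)$. The automaton $\Aa$ guesses $\bar Y$ and the run on a prefix whose inner nodes contain $\bar Y$. The sets $D_s$ test the requirements at inner nodes, and acceptance with $\bar Y,\bar F$ absent at frontier nodes. They are MSO-definable from $\bar Z$ and the predicates, positively in the latter.

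The formula $\U\bar Y.\chi$ holds if and only if there exist
\begin{itemize}
\item a prefix at the root whose inner nodes contain $\bar F$, and sets $\bar Y$ of inner nodes,
\item a run on this prefix from an initial state that meets the requirements, and
\item for every frontier node $w$, with state $q_w$, a set $I_w$ such that $w\in V_{q_w,I_w}$, where the sets $I_w$ cover $\{1,\dots,k\}$.
\end{itemize}
For the ``only if'' direction, fix the prefix. Then pass to a subsequence of witnesses that agree on this prefix and agree, for each $i$, on the frontier subtree that contains the largest part of $Y_i$. The other direction follows by gluing runs. We replace $\U\bar Y.\chi$ by this MSO condition, with the sets $V_{q,I}$ as new predicates.

In the end $\psi$ becomes an MSO formula $\theta$. Introduce a variable $V'$ for every new predicate $V=\U_\Aa((D_s)_s)$, and a variable $D_s'$ for every $D_s$. Substitute $V'$ for $V$ in $\theta$ and in the definitions of the sets $D_s$. The block is equivalent to
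\[
\exists\bar Z\,\exists\bar V'\,\exists\bar D'.\ \Bigl(\theta\land\bigwedge D_s'\subseteq D_s\Bigr)\land\bigwedge V'\subseteq\U_\Aa((D_s')_s)\,.
\]
Indeed, by monotonicity and induction on the order in which the predicates were introduced, the inclusions imply that each $V'$ is contained in the original $V$.

Take the disjoint union of the automata $\Aa$. Take also a parity automaton for the formula in parentheses that guesses $\bar Z,\bar V',\bar D'$ in its states, and let $Q_s$ consist of the states that guess membership in $D'_s$. Extend every state by an arbitrary set of obligations. If the state guesses membership in $V'$, this set must contain the pair formed by the initial state and the set of counters of the corresponding $\Aa$. Keep only the consistent transitions. A good run shows that the block holds. Conversely, if the block holds, label every node by all the obligations that hold there. By the pigeonhole principle, the transitions used are consistent.
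\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:translation}]
We first observe that, for an MSO formula $\theta(x)$ with predicates and no other free variables, the set $\{x\mid\theta\}$ is definable in the calculus, positively in the predicates. Take an automaton for $\theta$, without obligations. For a transition $\delta$ from $q$ to $q_1,\dots,q_k$ at a letter $a$, and for $0\le i\le k$, let $\mathit{Loc}_{\delta,i}$ say that the node has label $a$ and $k$ children, that it meets the requirements of $q$, and that its $l$-th child is in $\Good_{q_l}$ for all $l\ne i$. Take the least solution of the equations
\[
\mathit{Ctx}_q=\mathit{Init}_q\lor\bigvee{\uparrow_i}(\mathit{Ctx}_{q'}\land\mathit{Loc}_{\delta,i})\,.
\]
Here $\mathit{Init}_q$ defines the root if $q$ is initial, and the empty set otherwise. The disjunction ranges over transitions $\delta$ from $q'$ that do not read $x$ and send $q$ to the $i$-th child. The required set is the union of the sets $\mathit{Ctx}_q\land\mathit{Loc}_{\delta,0}$ over transitions $\delta$ from $q$ that read $x$.

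Now we show by induction that every \logic\ formula is equivalent to an MSO formula whose predicates are interpreted by formulae of the calculus. Fixed-point variables occur only in these interpretations, with the same polarities as in the original formula.

Item (1) of the definition is immediate; for negation we replace the predicates by their complements. For a fixed point, the observation turns the body into a formula $\beta$ that is positive in $R$, and we use the predicate $\mu R.\beta$. For a block, we apply the induction hypothesis and Lemma~\ref{lem:block}. By locality, the block holds if and only if the automaton has a run from an initial state on a prefix whose inner nodes contain the values of the free variables, such that the requirements are met and every frontier node with state $q$ is in $\Good_q$. This is an MSO condition whose new predicates are defined by Lemma~\ref{lem:good}.

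Finally, we apply the observation to the translated sentence, with a dummy variable $x$.
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

\subsection*{Unbounding games}
An \emph{arena} over a finite set of counters $C$ is a tree with three kinds of nodes: $\lor$-nodes, $\land_J$-nodes for $J\subseteq C$, and \emph{positions}. A position has one child and a label $(\pi,p,I)$, where the \emph{owner} $\pi$ is Eve or Adam, $p$ is a priority, and $I\subseteq C$. The root is a position. We write $\bar\pi$ for the opponent of $\pi$.

A \emph{witness} at a position $u$ is a finite connected set $W$ of nodes whose topmost node is the child of $u$. It contains exactly one child of each of its $\lor$-nodes, all children of each of its $\land_J$-nodes, and no child of any of its positions. Its \emph{$c$-marks} are its $\land_J$-nodes with $c\in J$.

The game starts in the root. At a position labeled $(\pi,p,I)$, player $\bar\pi$ names a number $n$. Player $\pi$ presents a witness with at least $n$ $c$-marks for each $c\in I$. Then $\bar\pi$ picks a position in the witness, and the game continues from there. Infinite plays are decided by the priorities of the visited positions.

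\begin{lem}\label{lem:arena}
Given a scheme generating a tree $T$ and a closed formula $\alpha$ of the calculus, one can construct a scheme generating an arena on which Eve wins if and only if $\alpha$ holds in the root of $T$.
\end{lem}

\begin{proof}
Push negations down, introducing the dual operators, and take the usual evaluation game on pairs $(v,\beta)$ of a node and a subformula. For $\beta=\U_\Aa((\alpha_s)_s)$, Adam names $n$, Eve chooses a run at $v$ with enough marks, and Adam chooses a node $w$ of the run. If $w$ has state $s$, the game continues from $(w,\alpha_s)$. For the dual modality the roles are exchanged. This game is correct because $\U_\Aa$ is a composition of ordinary boxes and a diamond in the transition system that has additional vertices for the numbers and the runs.

As an arena, $(v,\U_\Aa((\alpha_s)_s))$ is a position labeled $(\mathrm{Eve},0,C)$ with child $E(v,s_0)$, where $C$ is the set of counters of $\Aa$ and $s_0$ is its initial state. The node $E(w,s)$ is labeled by $\land_{\{c\mid s\in S_c\}}$. Its children are the position $(w,\alpha_s)$ and a $\lor$-node. The latter has a child $\land_\emptyset\nod{E(w1,s_1),\dots,E(wk,s_k)}$ for every applicable transition, and a child $\land_\emptyset\nod{}$ if $s$ is final. The dual modality gives a position of Adam. Every other operator gives a position with $I=\emptyset$, followed by a $\lor$-node listing the moves of its owner.

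To generate this arena, make the scheme convergent and replace the sort $\oo$ everywhere by $\oo\to\oo$. Replace every constructor $a$ of arity $k$ by a nonterminal $A$ with the rule
\[
A\,\bar y\,z\to a\nod{A\,\bar y\,z,\ z,\ y_1\,(\mathsf{up}_1\nod{A\,\bar y\,z}),\dots,y_k\,(\mathsf{up}_k\nod{A\,\bar y\,z})}\,,
\]
and apply the old starting nonterminal to a leaf $\mathsf{root}\nod{}$. This translation commutes with reduction. So the new scheme generates the unfolding of the graph in which each node of $T$ points to itself, to its children, and, through a node $\mathsf{up}_i$ giving its index, to its parent. A transducer turns this unfolding into the arena, up to additional unary $\land_\emptyset$-nodes, which do not affect the game. We conclude by Fact~\ref{fact:closure}.
\end{proof}

By Lemmata~\ref{lem:translation} and~\ref{lem:arena}, Theorem~\ref{thm:main} follows from the next result.

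\begin{thm}\label{thm:games}
Given a scheme generating an arena, one can compute the winner.
\end{thm}

\subsection*{The computation tree}
We assume that the scheme is convergent, and that its starting rule directly outputs a position (add a new root labeled $(\mathrm{Eve},0,\emptyset)$). We also assume that every rule has the form
\begin{equation}\label{eq:rule}
N\,\bar x\to h\,(N_1\,\bar x)\dots(N_k\,\bar x)\,,
\end{equation}
where $h$ is a constructor, a nonterminal, or one of the parameters $\bar x$. To achieve this, replace every argument $t$ by $N_t\,\bar x$, add the rule $N_t\,\bar x\,\bar z\to t\,\bar z$, and repeat for the new rules. This terminates, since each new argument is a proper subterm of $t$ or a variable of a smaller sort.

The \emph{computation tree} records the run of a Krivine machine~\cite{SW14}, with pointers similar to those in Ong's traversals~\cite{Ong06}. Every node $v$ has a nonterminal $N_v$ and an environment $e_v$, which maps each parameter of $N_v$ to a pair $(w,i)$. Such a pair stands for the $i$-th argument in the rule used at the ancestor $w$. If $e_v(x)=(w,i)$, we call $\crt_v(x)=w$ the \emph{creator} of $x$. The root has the starting nonterminal. If the rule of $N_v$ is~\eqref{eq:rule}, the children of $v$ are as follows.
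\begin{itemize}
\item If $h$ is a constructor, there are $k$ children. The $i$-th has nonterminal $N_i$ and environment $e_v$.
\item If $h$ is a nonterminal, there is one child. It has nonterminal $h$ and environment $(v,1),\dots,(v,k)$.
\item If $h$ is a parameter and $e_v(h)=(w,i)$, there is one child. Its nonterminal heads the $i$-th argument in the rule of $N_w$, and its environment is $e_w$ followed by $(v,1),\dots,(v,k)$. This child is a \emph{jump} with \emph{source} $w$. It is a \emph{$j$-jump} if $h$ has order $j$.
\end{itemize}
The source of any other non-root node is its parent. We denote the source of $u$ by $\src(u)$. Thus every parameter at $u$ is either \emph{new}, created at the parent, or \emph{inherited} from the source.

Label $v$ by $h$ in the first case, and by $\land_\emptyset$ in the other two. The result is the generated arena with finite chains of unary $\land_\emptyset$-nodes inserted. From now on we use it as the arena.

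\subsection*{Checkers}
A \emph{checker} is a finite nondeterministic top-down automaton that runs on witnesses and reads the nonterminals $N_v$. A transition assigns a state to one child of a $\lor$-node, or to all children of a $\land_J$-node. At a position the checker only accepts or rejects its current state. The state set $Q$ is divided between the players, and transitions preserve the owner. For each label $(\pi,p,I)$ there is a set of initial states owned by $\pi$. A checker has two further components.
\begin{itemize}
\item There is a relation $\mathit{Link}\subseteq Q\times Q$. For every jump $v$ in the witness, the states of $\src(v)$ and $v$ must be in this relation.
\item Every state has an \emph{action}, which determines a \emph{value} in $\Nat$ for a node with this state. Let $n$ be the value of its source. The action $\mathsf{skip}$ gives $n$, and $\mathsf{dec}$ gives $\max(n-1,0)$. The action $\mathsf{test}$ requires $n=0$ and gives $0$. The action $\mathsf{start}$ gives a \emph{start value} supplied from outside.
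\end{itemize}
A run is \emph{successful} if it meets all these conditions. Since sources may lie above the witness, this notion is relative to a \emph{history}: an assignment of states and values to the position and its ancestors.

\begin{lem}\label{lem:checker}
One can construct a checker such that the following holds for every position $u$, labeled $(\pi,p,I)$, and every history.
\begin{enumerate}
\item If a witness at $u$ has a successful run with all start values at least $n$, then it has at least $n$ $c$-marks for each $c\in I$.
\item For every $K$ there is $n$ such that every witness at $u$ with at least $n$ $c$-marks for each $c\in I$ has a successful run with all start values equal to $K$.
\end{enumerate}
\end{lem}

We first deduce the theorem from this lemma.

\begin{proof}[Proof of Theorem~\ref{thm:games}]
For nonempty sets $V_{\mathrm{Eve}},V_{\mathrm{Adam}}\subseteq\Nat$ we define a game $\Gamma(V_{\mathrm{Eve}},V_{\mathrm{Adam}})$. A play descends the computation tree and assigns states and values to the visited nodes. When it enters a node in a state owned by $\pi$, three steps are performed.
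\begin{enumerate}
\item[(a)] If the node is a jump and $\mathit{Link}$ is violated, $\pi$ loses.
\item[(b)] The action is executed. A start value is picked by $\bar\pi$ from $V_\pi$. If a test fails, $\pi$ loses.
\item[(c)] At a position, $\pi$ loses if the checker rejects; otherwise the owner of the position chooses an initial state for its child. At any other node, $\pi$ chooses a transition, and $\bar\pi$ chooses a child to which it assigns a state.
\end{enumerate}
The game begins with step (c) in the root, with value $0$ and a dummy state $q_0$ that is accepted there. A play with infinitely many positions is decided by their priorities. Any other infinite play is lost by the owner of its last position. For $K\ge1$ let $K^+=\{K,2K,3K,\dots\}$.

\medskip\noindent\emph{Step 1. If $\pi$ wins $\Gamma$ for $V_\pi=K^+$ and $V_{\bar\pi}=\{K\}$, then $\pi$ wins on the arena.}

Let $\sigma$ be a winning strategy in $\Gamma$. Player $\pi$ maintains a play consistent with $\sigma$ that has reached the current position $u$, just before the choice of an initial state. This play provides a history.

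Suppose that $\pi$ owns $u$ and that $\bar\pi$ names $n$. Consider the continuations up to the next position that are consistent with $\sigma$, and in which $\bar\pi$ always picks the start value $(n+1)K$. They differ only in the children chosen by $\bar\pi$. None of them is infinite or lost by $\pi$. By König's lemma they form a witness with a successful run. By Lemma~\ref{lem:checker}(1), $\pi$ may present this witness. The position picked by $\bar\pi$ selects one of the continuations.

Suppose that $\bar\pi$ owns $u$. Then $\pi$ names the number from Lemma~\ref{lem:checker}(2), so the presented witness has a successful run with start values $K$. Let $\bar\pi$ follow this run against $\sigma$. The play stays in the finite witness, and neither player loses there. Hence it reaches a position, which $\pi$ picks.

The two plays visit the same positions, so $\pi$ wins.

\medskip\noindent\emph{Step 2. A lambda-term for $\Gamma$.}

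Let $\oo^*=\oo$, and let $(\alpha\to\beta)^*$ take $|Q|$ arguments of sort $\alpha^*$ and return $\beta^*$. Accordingly, a parameter $x$ becomes a tuple $x^*=(x_q)_{q\in Q}$; the component $x_q$ is used for a jump that receives state $q$. For every nonterminal $N$ and state $q$, take a variable $X_{N,q}$ of the translated sort of $N$. We define by corecursion terms $\Enter(N,q,n)$ and $\Step(N,q,n)$ of this sort, with free variables among $\bar X$. They implement steps (b) and (c), respectively.

Let $\mathit{lose}_q$ be a constant function, of the sort needed, returning a leaf at which the owner of $q$ loses. Depending on the action of $q$, put
\[
\Enter(N,q,n)=\begin{cases}
\Step(N,q,n)&\text{for }\mathsf{skip},\text{ and for }\mathsf{test}\text{ if }n=0,\\
\mathit{lose}_q&\text{for }\mathsf{test}\text{ if }n>0,\\
\Step(N,q,\max(n-1,0))&\text{for }\mathsf{dec},\\
X_{N,q}&\text{for }\mathsf{start}.
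\end{cases}
\]
To define $\Step(N,q,n)$ for the rule~\eqref{eq:rule}, let $t_{i,r}=\Enter(N_i,r,n)\,\bar x^*$. Let $t'_{i,r}$ be $t_{i,r}$ if $(q,r)\in\mathit{Link}$, and $\mathit{lose}_r$ otherwise. Let $\bar t'$ list all the terms $t'_{i,r}$. Moving to the $i$-th child in state $r$ is represented by
\[
t_{i,r}\,,\qquad\Enter(h,r,n)\,\bar t'\,,\qquad\text{or}\qquad h_r\,\bar t'\,,
\]
when $h$ is a constructor, a nonterminal, or a parameter, respectively. The term $\Step(N,q,n)$ consists of $\lambda\bar x^*$ followed by a finite tree of constructors describing the choices of step (c), with these terms in the leaves. The state and the value of a node are written into the arguments created at this node. Hence they are available exactly at the nodes of which it is the source, as steps (a) and (b) require.

Enumerate each $V_\pi$ as an infinite sequence $k_1,k_2,\dots$, possibly with repetitions. For $q$ owned by $\pi$ define closed terms
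\begin{align*}
\mathit{Pick}_{N,q}&=\lambda\bar X.\lambda\bar x^*.\,\mathsf{pick}_\pi\nod{\Step(N,q,k_1)\,\bar x^*,\ \mathsf{pick}_\pi\nod{\Step(N,q,k_2)\,\bar x^*,\ \dots}}\,,\\
Y_{N,q}&=\mathit{Pick}_{N,q}\,\bar Y\,.
\end{align*}
The whole term is $(\lambda\bar X.\Step(N_0,q_0,0))\,\bar Y$, where $N_0$ is the starting nonterminal.

The nodes $\mathsf{pick}_\pi$ belong to $\bar\pi$. They have priority $0$ if $\pi$ is Eve, and $1$ if $\pi$ is Adam. The nodes of step (c) have priority $p+4$ at a position of priority $p$. Elsewhere they have priority $1$ in Eve's states and $2$ in Adam's states. So a player who postpones picking forever loses, and the other infinite plays are decided as in $\Gamma$. The Böhm tree of the term is therefore a parity game with the same winner as $\Gamma$. The finite sets of constructors, variables, and sorts used do not depend on the sets $V_\pi$.

\medskip\noindent\emph{Step 3. The constant $K$.}

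The property ``Eve wins'' is expressible in MSO. By Fact~\ref{fact:transfer} we can construct a parity automaton that checks it by reading the syntax tree of the term. The \emph{type} of a syntax tree is the set of states from which this automaton accepts it. Replacing any family of disjoint subtrees by subtrees of the same types preserves the type, since a branch enters at most one of them.

Let $\tau_n$ be the tuple of types of the terms $\Step(N,q,n)$, over all $N$ and $q$. For $n\ge1$, the term $\Step(N,q,n)$ is obtained by placing terms $\Step(N',q',n-1)$ in the holes of an infinite context that does not depend on $n$. Thus $\tau_n=\tau_{n'}$ implies $\tau_{n+1}=\tau_{n'+1}$. Let $K$ be the factorial of the number of possible tuples. Then $\tau_K=\tau_{2K}=\tau_{3K}=\cdots$.

Consequently, replacing the sequence $K,K,K,\dots$ of either player by $K,2K,3K,\dots$ preserves the type of the whole term. The games $\Gamma(\{K\},\{K\})$, $\Gamma(K^+,\{K\})$, and $\Gamma(\{K\},K^+)$ therefore have the same winner. By Step~1, this player wins on the arena.

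The term for $\Gamma(\{K\},\{K\})$ uses only values $n\le K$, so its defining equations form a finite scheme. Its winner can be computed by Fact~\ref{fact:ong}.
\end{proof}

\subsection*{Construction of the checker}
It remains to prove Lemma~\ref{lem:checker}. We pass from the parent relation to the source relation one order at a time. Let $p_j(v)$ be $\src(v)$ if $v$ is a jump of order less than $j$, and the parent of $v$ otherwise. Fix $m$ larger than the orders of all parameters. Then $p_0$ is the parent function and $p_m=\src$. Write $w\preceq_j v$ if $w$ is obtained from $v$ by applying $p_j$ zero or more times. A \emph{$j$-path} is a nonempty sequence $v_1,\dots,v_l$ with $p_j(v_{i+1})=v_i$.

A creator $w$ always has exactly one child, which we denote by $w^+$.

\begin{lem}\label{lem:creator}
If $x$ is a parameter of order at least $j$ at a node $v$, and $w=\crt_v(x)$, then $p_{j+1}(w^+)=w$ and $w^+\preceq_{j+1}v$.
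\end{lem}

\begin{proof}
We use induction on the depth of $v$. If $x$ is new, then $v=w^+$. If moreover $v$ is a jump, its order exceeds that of $x$. In either case $p_{j+1}(v)=w$.

If $x$ is inherited, the induction hypothesis applies to $\src(v)$, and it suffices to show $\src(v)\preceq_{j+1}v$. This is clear unless $v$ is a jump through a parameter $h$ of order greater than $j$. In that case $p_{j+1}(v)$ is the parent $v'$ of $v$, and $\src(v)=\crt_{v'}(h)\prec_{j+1}v'$ by the induction hypothesis.
\end{proof}

The functions $p_j$ and $p_{j+1}$ differ only at $j$-jumps. If $v$ is a $j$-jump with parent $v'$, the lemma gives $\src(v)\prec_{j+1}v'$. By induction on depth, $\preceq_{j+1}$ is therefore contained in $\preceq_j$. We say that such a jump $v$ \emph{pops} the nodes of
\[
\Pop_j(v)=\{w\mid\src(v)\prec_{j+1}w\preceq_{j+1}v'\}\,.
\]
Along a $j$-path, the chain $\{w\mid w\preceq_{j+1}v\}$ evolves as a stack: a $j$-jump $v$ removes $\Pop_j(v)$ from the top, and then every node, jump or not, is pushed. A node is popped at most once, and $\Pop_j(v)$ contains $\src(v)^+$. Hence:
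\begin{equation}\label{eq:distinct}
\text{distinct $j$-jumps on a $j$-path, other than its first node, have distinct sources.}
\end{equation}

Fix a witness $W$ at a position $u$, and a counter $c$. A \emph{certificate} for $c$ consists of $j$-paths $B_j$ and sets $M_j\subseteq B_j$, for $0\le j\le m$, with $W\supseteq B_0\supseteq\dots\supseteq B_m$, subject to the following conditions. The path $B_0$ starts at the top of $W$. Every node of $M_0$ is a $c$-mark, or has a child in $W\setminus B_0$ whose subtree contains a $c$-mark of $W$. Call a set $X\subseteq B_j$ \emph{covered} if for every $v\in X$ there is a node of $M_j$ at or after $v$, and before the next node of $X$ if there is one. For every $j<m$ we require that
\begin{enumerate}
\item[(i)] $M_{j+1}$ is covered, or
\item[(ii)] every node of $M_{j+1}$ is popped by a $j$-jump on $B_j$, no such jump pops two of them, and the set of these jumps is covered.
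\end{enumerate}
The number of $c$-marks in $W$ is then at least $|M_0|\ge|M_1|\ge\dots\ge|M_m|$.

\begin{lem}\label{lem:certificate}
For every position $u$ and number $l$ there is $n$ such that every witness at $u$ with at least $n$ $c$-marks has a certificate for $c$ with $|M_m|\ge l$.
\end{lem}

\begin{proof}
In a finite tree of arity at most $r$ with marked nodes, a \emph{heavy branch} always proceeds to a child whose subtree has the most marks. Call a node of this branch \emph{rich} if it is marked, or has a child off the branch with a mark in its subtree. Going up the branch, the number $f$ of marks in the current subtree changes only at rich nodes, and then to at most $rf+1$. So the number of rich nodes tends to infinity with the number of marks.

Let $B_0$ be a heavy branch of $W$, and $M_0$ its set of rich nodes. We maintain that $p_j$ maps the first node of $B_j$ outside $W$, that is, to $u$ or to an ancestor of $u$.

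Given $B_j$ and $M_j$, regard $B_j$ as a forest with parent function $p_{j+1}$ and marked nodes $M_j$. By the stack discipline, each subtree is an interval of $B_j$, which starts at its root and ends just before this root is popped, or at the end of $B_j$. By~\eqref{eq:distinct}, a node has at most two children: its successor on $B_j$, and one later $j$-jump. Since $\preceq_{j+1}$ is contained in $\preceq_j$, the function $p_{j+1}$ maps every root outside $W$. All roots except the first are $j$-jumps, so by~\eqref{eq:distinct} their number is bounded in terms of the depth of $u$.

Let $B_{j+1}$ be a heavy branch in a tree of this forest with the most marks. Its rich nodes are of two kinds. A rich node $v$ of the first kind is marked, or its child off the branch is its first child. Then there is a mark at or after $v$ and before the next node of $B_{j+1}$. So the set of these nodes satisfies (i).

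For any other rich node $v$, the branch proceeds to the first child of $v$, and the subtree of the second child contains a mark. The second child is the jump that pops the first one. For different $v$, the subtrees of these second children are disjoint intervals. So the set of these first children satisfies (ii).

Take the larger of the two sets as $M_{j+1}$. For fixed $u$, its size is bounded from below by a function of $|M_j|$ that tends to infinity. After $m$ steps we obtain the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:checker}]
For every $c\in I$ the checker guesses a certificate, by storing membership bits in its states. It also guesses a \emph{segment}: a subpath of $B_m$ from a node of $M_m$ to a later node of $M_m$. Segments of different counters must be disjoint. The first node of a segment has action $\mathsf{start}$, its last node has $\mathsf{test}$, and its other nodes from $M_m$ have $\mathsf{dec}$. All remaining nodes have $\mathsf{skip}$.

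\medskip\noindent\emph{Verifying the guesses.}
Let $X\subseteq W$ be a set given by a membership bit, and let $j<m$. We show that at every $j$-jump $v$ the checker can know whether $|\Pop_j(v)\cap X|$ is $0$, $1$, or at least $2$. For a parameter $x$ of order at least $j$ at a node $v$, let
\[
n_v(x)=|\{w\in X\mid\crt_v(x)\prec_{j+1}w\preceq_{j+1}v\}|\,,
\]
truncated at $2$. Let $v'$ be the parent of $v$, let $h$ be the head of the rule used at $v'$, and let $\varepsilon$ be $1$ if $v\in X$ and $0$ otherwise. By Lemma~\ref{lem:creator}, with truncated addition,
\[
n_v(x)=\begin{cases}
\varepsilon&\text{if $x$ is new,}\\
n_{\src(v)}(x)+n_{v'}(h)+\varepsilon&\text{if $x$ is inherited and $v$ is a jump of order above $j$,}\\
n_{\src(v)}(x)+\varepsilon&\text{otherwise.}
\end{cases}
\]
At a $j$-jump the number we need is $n_{v'}(h)$.

The \emph{data} of a node consist of its membership bits, these numbers, and, for each parameter, a bit saying whether its creator is in $W$. The data of nodes above $W$ are zero. The data of $v\in W$ are determined by its membership bits, the rule used at its parent, and the data of its parent and its source. The state of a jump contains a guessed copy of the data of its source. The bit for $h$ at the parent tells whether this source is in $W$. If it is, $\mathit{Link}$ verifies the copy. If it is not, the copy must be zero, and $\mathit{Link}$ imposes no condition. In particular, the states in the history are irrelevant.

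Now suppose that $B_j$ is a $j$-path. A nonempty set $B_{j+1}\subseteq B_j$ is a $(j+1)$-path if and only if $p_{j+1}$ maps each of its nodes, except the first, into $B_{j+1}$, and no $j$-jump on $B_j$ up to the last node of $B_{j+1}$ pops a node of $B_{j+1}$. Given this, all nodes of a nonempty $M_{j+1}$ are popped if and only if the first one is. We apply the above construction with $X$ equal to $B_{j+1}$, to $M_{j+1}$, and to the singleton of the first node of $M_{j+1}$. All conditions on certificates and segments then become regular properties of the witness labeled with the data and their copies. So the checker can verify them.

\medskip\noindent\emph{Item (1).}
Each node of a segment is the source of the next one, and segments are disjoint. If the start value is at least $n$ and the test succeeds, the segment contains at least $n$ nodes of $M_m$. Hence $W$ has at least $n$ $c$-marks.

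\medskip\noindent\emph{Item (2).}
By Lemma~\ref{lem:certificate}, for large $n$ every $c\in I$ has a certificate with $|M_m|\ge|I|(K+2)$. This gives $|I|$ disjoint candidate segments for $c$, each with $K+2$ nodes of $M_m$. Among the candidates of all counters, select one whose first node is deepest. Candidates are chains of sources, so every candidate that meets the selected one contains its first node. Thus the selected candidate meets at most one candidate of each other counter. Discard these, together with the remaining candidates of the counter just served, and repeat. We obtain disjoint segments for all counters, and with start values $K$ all their tests succeed.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Expressive power and its limits}\label{sec:limits}

\subsection*{Fixed points cannot be eliminated}
We prove Theorem~\ref{thm:strict} using the following trees, which need not be generated by schemes. Let $M\ge1$, and let $L$ be a set of nonempty finite sequences of natural numbers. The tree $T_L$ has a \emph{hub} for every $w\in\Nat^*$, and the hub $\varepsilon$ starts at the root. A hub is an infinite path of binary $b$-labeled nodes, following second children. The first child of the $i$-th node of the hub $w$ starts a path of unary $a$-labeled nodes, the \emph{edge} $wi$, which leads to the hub $wi$. This edge has length $(i+4)M$ if $wi\in L$, and $3M$ otherwise.

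Let $\mathit{move}(x,F,y)$ say that $F$ is an edge from the hub starting at $x$ to the hub starting at $y$. Our sentence says that the root belongs to the set~\eqref{eq:win}. Call a hub \emph{winning} if the player to move can force a win from it, and \emph{losing} if the other player can. If all children of $w$ that are in $L$ are winning, then $w$ is losing. If infinitely many children of $w$ are in $L$ and losing, then $w$ is winning.

A \emph{cube} is a pair $(L,G)$ of disjoint sets such that
\begin{itemize}
\item $G\subseteq\Nat^*$ is nonempty and prefix-closed, and each of its elements has infinitely many children in $G$;
\item every element of $L$ whose parent is in $G$ is winning in $T_L$.
\end{itemize}
Its \emph{members} are the sets $L\cup X$ with $X\subseteq G\setminus\{\varepsilon\}$. A hub outside $G$ has the same subtree in all members. A \emph{subcube} is a cube all of whose members are members of the given one. The next lemma is a fusion argument of the kind used in tree forcing.

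\begin{lem}\label{lem:fusion}
Consider countably many properties of members of a cube, each monotone with respect to inclusion and invariant under finite changes. Then there is a subcube on which each of them is constant.
\end{lem}

\begin{proof}
We first treat one property, keeping a given finite nonempty prefix-closed set $F\subseteq G$ in the second component. Split the elements of $G\setminus F$ whose parent is in $F$ into sets $H_1$ and $H_2$, so that every element of $F$ has infinitely many children in each. For every $h\in H_1$ declare infinitely many of its children in $G$ to be \emph{switches}, leaving infinitely many others. Let $G_i$ consist of the elements of $G$ at or below $H_i$, except for switches and their descendants. Let $L'$ be the union of $L$, $G_1$, and the set of switches.

If the property fails for $L'$, it fails on all members of the cube $(L,F\cup G_1)$, as they are contained in $L'\cup F$. If it holds for $L'$, it holds on all members of $(L',F\cup G_2)$. This pair is a cube. Indeed, the children of a switch that are in $L'$ are in $L$, so in $T_{L'}$ the switches are losing, and hence the elements of $H_1$ are winning.

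Now treat the properties one by one. After each step enlarge $F$ by adding, for each of its elements, a new child from the current $G$. The union of the sets $L$, together with the union of the sets $F$, is a cube, and it is a subcube of all the cubes constructed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Let $\varphi$ be a sentence without fixed points. The proof of Lemma~\ref{lem:translation} gives obligation automata $\Bb_1,\dots,\Bb_d$ whose requirements are sets $\Good_q$ of earlier automata, or their complements, such that the truth of $\varphi$ is determined by which sets $\Good_q$ of $\Bb_d$ contain the root. The \emph{$i$-color} of a node consists of its label and its membership in the sets $\Good_q$ of $\Bb_1,\dots,\Bb_i$. We view $\Bb_{i+1}$ as reading $i$-colors.

There is $E\ge2$ such that each of these automata has the following properties, for nonempty words $x$ of colors read along unary paths.
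\begin{enumerate}
\item The paths $x^E$ and $x^{2E}$ admit runs between the same pairs of states.
\item Suppose that in any number of edges, possibly infinitely many, we replace a factor $x^E$ by some $x^{kE}$ with $k\ge1$, where the words $x$ have bounded length. Then the existence of a good run from a given state at a given $b$-node is preserved.
\end{enumerate}
For (1), take a multiple of the idempotent exponent of the finite monoid of relations on states. For (2), let the \emph{effect} of a unary piece of a run record how the associated prefix automaton can traverse it: the entry state, the exit state or the fact that it stops inside, and the set of counters marked. Effects form a finite semigroup. By Ramsey's theorem there is $E_0$ such that every run on $x^{E_0}$ contains a loop that reads a positive power of $x$ and has an idempotent effect. If $E_0!$ divides $E$, we can lengthen each edge as needed by repeating such a loop. The parity condition is preserved. Runs of the prefix automaton carry over, and their numbers of marks drop by at most a constant factor. So the obligations still hold at $b$-nodes, and by consistency they hold everywhere.

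Put $M=E^d$. For $i=0,\dots,d$ we find a cube with two properties. First, the $i$-color of each $b$-node is the same in all members. Second, every edge $e$ is colored by a word in $x_e^*y_e$, where $|x_e|=E^i$, $|y_e|=2E^i$, and these two words are the same in all members. For $i=0$ take $(\emptyset,\Nat^*)$.

Given such a cube for $i<d$, every edge is colored by $(x_e^E)^k\,x_e^{E-2}y_e$ for some $k\ge2$. Consider the properties saying that a given $b$-node belongs to a given set $\Good_q$ of $\Bb_{i+1}$. They are monotone by (2). They are invariant under finite changes by (1) and locality. By Lemma~\ref{lem:fusion} they are constant on a subcube. By locality, the new colors along an edge are determined, from the bottom up, by the old colors and by the new color of the node below the edge. By (1), all copies of $x_e^E$ except the lowest receive the same new colors. This gives the words for $i+1$.

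On the last cube $(L,G)$ the truth value of $\varphi$ is constant. But the root is losing in $T_L$. Its children in $G$ are losing too, so the root becomes winning when we add them to $L$. Hence $\varphi$ is not equivalent to our sentence.
\end{proof}

\subsection*{Bounded branches}
To prove Theorem~\ref{thm:undec} we use boundedness to compare two numbers.

A finite language over $\{a,b\}$ can be represented by a term of sort $\mathsf w=\oo\to\oo$: its words are read along the paths leading to the argument, ignoring other labels. The letter $a$ is $\lambda z.a\nod z$, and likewise for $b$. Concatenation is composition, the union $s+t$ is $\lambda z.\mathsf{nd}\nod{s\,z,t\,z}$, and $\emptyset$ is $\lambda z.\mathsf e\nod{}$. Below, $x$ and $y$ have sort $\mathsf w$, the variables $f$ and $g$ have sort $\mathsf w\to\mathsf w$, and $\kappa$ has sort $(\mathsf w\to\mathsf w)\to\mathsf w$. Exponents denote iteration. Define
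\begin{align*}
\mathit{Test}_k(f)&=b\cdot(\lambda y.f(a\cdot y))^k(b)\,,\\
\mathit{Cell}_n(\kappa)(f)&=H^n(\lambda x.b)(b)\,,\quad\text{where }H(g)(x)=\kappa\bigl(\lambda y.\,f(y)+x\cdot g(y)\bigr)\,,\\
L(m,k,n)&=(\mathit{Cell}_n)^m(\mathit{Test}_k)(\lambda y.\emptyset)\,.
\end{align*}
Intuitively, every cell stores a number, and the test needs $k$ different stored numbers.

\begin{lem}\label{lem:compare}
We have $k\le m$ if and only if there is $N$ such that, for every $n$, the language $L(m,k,n)$ contains a word with no factor $a^{N+1}$.
\end{lem}

\begin{proof}
Fix $N$. The \emph{weight} of a language is the least length of the initial block of letters $a$ among its words with no factor $a^{N+1}$, or $\infty$ if there is no such word. It belongs to the chain $D=\{0,\dots,N,\infty\}$. All languages passed as arguments or returned above consist of words ending in $b$. For such languages weights can be computed compositionally. The language $b$ has weight $0$, and $\emptyset$ has weight $\infty$. Union is minimum. Prefixing by $a$ adds one, where $N+1=\infty$. The weight of $x\cdot y$ is that of $x$ if $y$ has finite weight, and $\infty$ otherwise.

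We may therefore evaluate the terms over $D$, where all functions involved are monotone. The functions substituted for $g$ and $\kappa$ return only words starting with $b$, so their values are $0$ or $\infty$.

For $\theta\in D$ let $g_\theta(y)$ be $0$ if $y\le\theta$, and $\infty$ otherwise. For $\Theta\subseteq D$ let $f_\Theta(y)=\min\{\theta\in\Theta\mid y\le\theta\}$, where $\min\emptyset=\infty$. For $f=f_\Theta$ we have
\[
H(g_\theta)(\theta)=\kappa(f_{\Theta\cup\{\theta\}})\,.
\]
If this value is $0$ for some $\theta$, then $H(g_\theta)\le g_\theta$. As $\lambda x.b$ is the least function, $H^n(\lambda x.b)\le g_\theta$. Thus $\mathit{Cell}_n(\kappa)(f_\Theta)=0$ for all $n$.

Conversely, the functions $H^n(\lambda x.b)$ form a nondecreasing sequence in the chain of monotone maps $D\to\{0,\infty\}$, which has $N+3$ elements. So for $n\ge N+2$ they are fixed points of $H$. If $\mathit{Cell}_n(\kappa)(f_\Theta)=0$ for such an $n$, this fixed point is some $g_\theta$, and $\kappa(f_{\Theta\cup\{\theta\}})=g_\theta(\theta)=0$.

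Apply these two implications $m$ times. We get that all the languages $L(m,k,n)$ have finite weight if and only if $\mathit{Test}_k(f_\Theta)=0$ for some $\Theta=\{\theta_1,\dots,\theta_m\}$. The function $y\mapsto f_\Theta(y+1)$ moves to the next element of $\Theta$. So $\mathit{Test}_k(f_\Theta)=0$ exactly when $\Theta$ has at least $k$ elements in $\{1,\dots,N\}$. This is possible for some $N$ if and only if $k\le m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
For polynomials $p,q$ with natural coefficients, it is undecidable whether $q(\bar z)\le p(\bar z)$ for some tuple $\bar z$ of natural numbers. This follows from Matiyasevich's theorem~\cite{Mat93}, by writing the square of an integer polynomial as $q-p$.

Given $p$ and $q$, we construct a scheme that first chooses the numbers $\bar z$ using $\mathsf{nd}$-nodes, and outputs $a$ at every increment. It stores each number as two Church numerals, suitable for the iterations with exponents $m$ and $k$ above. Addition and multiplication of Church numerals are lambda-definable, so the scheme can form $m=p(\bar z)$ and $k=q(\bar z)$. It then outputs the infinite concatenation
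\[
L(m,k,0)\cdot L(m,k,1)\cdot L(m,k,2)\cdots,
\]
keeping $n$ as one more Church numeral. The sort of $\kappa$ has order $3$, so the numerals have order at most $5$ and the nonterminals have order at most $6$.

An infinite branch that never finishes choosing $\bar z$ is not bounded. The other infinite branches spell a finite block of letters $a$, followed by one arbitrary word from each $L(m,k,n)$. All these words begin and end with $b$. By Lemma~\ref{lem:compare}, a bounded infinite branch exists if and only if $q(\bar z)\le p(\bar z)$ for some $\bar z$.
\end{proof}

We end with two questions. Our fixed points have no parameters for nodes or finite sets, and we do not know whether Theorem~\ref{thm:main} remains true when such parameters are allowed. We have also not tried to optimize the constant $K$, and it would be interesting to determine the complexity of the games of Theorem~\ref{thm:games} for schemes of a fixed order.

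\end{document}
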